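\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\rst}{\mathcal{RST}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Roto-Scale-Translation Equivariant CNNs\\ Are Robust to Quasiconformal Deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A roto-scale-translation equivariant CNN ($\rst$-CNN) commutes exactly with the similarities of the plane. Gao, Lin and Zhu estimated its equivariance error under a small deformation $\rho=\id-\tau$ in terms of $|\tau|_\infty$ and $|\nabla\tau|_\infty$. Both quantities penalize local translation, rotation and scaling, which the architecture is built to follow. We show that only local shear matters. The regular representation extends to all orientation-preserving homeomorphisms of the plane, and under this extension the equivariance error is bounded by a multiple of the conformal distortion $k(\rho)=\|\bar\partial\rho/\partial\rho\|_\infty$, even when $\tau$ and $\nabla\tau$ are unbounded. The estimate holds in $L^2$ for $k(\rho)<1/3$, a threshold that cannot be improved, and in $L^\infty$ for all quasiconformal maps. Conversely, for every non-constant $\rst$-CNN and every way of realigning its features, the worst-case error is at least a multiple of $k(\rho)$. We also replace $|\nabla\tau|_\infty$ by $k(\rho)$ in the original estimate, whose translation term we correct, and prove that the max-pooled output changes by $O(k(\rho))$ regardless of the displacement.
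\end{abstract}

\section{Introduction}

Real images are seldom related by an exact symmetry. A group-equivariant convolutional neural network (G-CNN) \cite{cohen2016} is therefore useful only if its equivariance survives when the symmetry is perturbed. For the group $\rst$ of planar rotations, scalings and translations, this question was studied by Gao, Lin and Zhu \cite{gao}. Their main theorem concerns an $L$-layer network with suitably bounded filters, the last of radius $2^{j_L}$, and a deformation $D_\tau x(u)=x(u-\tau(u))$ with $|\nabla\tau|_\infty<1/5$. It asserts that, for $g\in\rst$ with scaling factor $2^\beta$,
\begin{align}
\label{eq:glz}
\left\|x^{(L)}[D_g^{(0)}D_\tau x]-D_g^{(L)}x^{(L)}[x]\right\|\le 2^{\beta+1}\left(4L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\right)\|x\|.
\end{align}

In \eqref{eq:glz}, one group element must account for the whole image, and everything else counts as error. Suppose, however, that one part of a scene is enlarged and a distant part is turned upside down, with a gradual transition in between. Then $|\nabla\tau|_\infty$ is large for every choice of $g$, although each receptive field sees almost a similarity. One expects the features to move to new positions, orientations and scales with little change in value. The relevant size of $\rho=\id-\tau$ should then be the extent to which it distorts angles.

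This paper proves that this is so, with matching upper and lower bounds. There are three contributions.
\begin{enumerate}
\item We lift each deformation $\rho$ to a map $\hat\rho$ of the group and prove, for the networks and the norm of \cite{gao}, that
\begin{align*}
\left\|x^{(L)}[x\circ\rho]-x^{(L)}[x]\circ\hat\rho\right\|\le C\,2^{-L}\,k(\rho)\,\|x\circ\rho\|,\qquad k(\rho)=\|\bar\partial\rho/\partial\rho\|_\infty,
\end{align*}
whenever $k(\rho)\le k_1<1/3$, with $C$ depending only on $k_1$ (Theorem~\ref{thm:main}). The deformation need not be small, smooth or Lipschitz. The right side vanishes for similarities, so the estimate includes exact equivariance.
\item We bound the left side of \eqref{eq:glz} itself, scale by scale, with $k(\rho)$ in place of $|\nabla\tau|_\infty$ and without a smallness assumption (Theorem~\ref{thm:unwarped}). For the max-pooled output used in classification, the displacement term disappears altogether (Corollary~\ref{cor:pool}).
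\item We show that the order $k(\rho)$ is optimal for every non-constant network, every quasiconformal $\rho$ and every alternative to $\hat\rho$, and that the threshold $1/3$ is sharp. We also show that the translation term of \eqref{eq:glz} needs a scale-dependent factor, without which the inequality fails (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Related Works}

\noindent\textbf{Equivariance to rotation and scaling.} Group convolutions were brought into CNNs by Cohen and Welling \cite{cohen2016}, and their theory on homogeneous spaces is developed in \cite{cohen2019}. Networks equivariant to rotation and scaling together are constructed in \cite{gao,knigge}, and M\"obius-equivariant networks on the sphere in \cite{mitchel}. These groups are finite-dimensional. Exact equivariance to all diffeomorphisms is very restrictive, since on scalar fields it leaves only pointwise operators \cite{sergeant}.

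\noindent\textbf{Stability to deformation.} Estimates involving $|\tau|_\infty$ and $|\nabla\tau|_\infty$ originate in Mallat's work on scattering \cite{mallat}. The regularity they require of $\tau$ is examined in \cite{nicola}, and wave-packet scattering is treated in \cite{getter}. Bietti and Mairal \cite{bietti} obtained such estimates for convolutional kernel networks, including a version modulo a global rotation. The work closest to ours is the series on decomposed filters, which covers translations \cite{dcf}, rotations \cite{rotdcf}, scalings \cite{zhu} and all three jointly \cite{gao}. From this series we take the model, the centering of features, and the plan of summing layer-wise commutators. Those papers factor out one global group element and control each commutator by a uniform bound on $\nabla\tau$. Here the group element varies with position, orientation and scale, and no such bound is available.

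\noindent\textbf{Quasiconformal maps.} We rely on the theorems of Ahlfors and Bers \cite{ab} and of Astala \cite{astala}; see \cite{aim} for an exposition. Our lift is a planar version of the action on triples of points, a classical device in the study of quasiconformal groups \cite{tukia}. In imaging, quasiconformal maps have been learned by a separate module in order to undo distortion \cite{zhang}. We know of no earlier estimate of the equivariance error of a G-CNN in terms of conformal distortion.

\section{$\rst$-CNNs and Their Deformations}

Section~\ref{sec:prelim} describes how deformations act on the group, and Section~\ref{sec:arch} recalls the network.

\subsection{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Group.} We identify $\R^2$ with $\CC$, write $\DD_R$ for the disk of radius $R$ about $0$, and put $\DD=\DD_1$. An element $g=(u,a)$ of $\rst$ is the similarity $g(z)=u+az$, where $a=2^\alpha e^{i\theta}$ records the scale $\alpha$ and the orientation $\theta$. The group acts on images $x$ and on functions $f$ on $\rst$ by
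\begin{align*}
D^{(0)}_gx=x\circ g^{-1},\qquad (D^{(L)}_gf)(g')=f(g^{-1}g').
\end{align*}

\noindent\textbf{Conformal distortion.} An orientation-preserving homeomorphism $\rho:\CC\to\CC$ is \emph{quasiconformal} if $\rho\in W^{1,2}_{\rm loc}$ and $\bar\partial\rho=\mu_\rho\,\partial\rho$ with $\|\mu_\rho\|_\infty<1$. We set
\begin{align*}
k(\rho)=\|\mu_\rho\|_\infty,\qquad K(\rho)=\frac{1+k(\rho)}{1-k(\rho)}.
\end{align*}
Thus $K(\rho)$ is the essential supremum of the ratio of the singular values of $\nabla\rho$. One has $k(\rho)=0$ exactly when $\rho\in\rst$, and $k$ is unchanged by composition with similarities on either side. If $\rho=\id-\tau$ and $\varepsilon=|\nabla\tau|_\infty<1$ in the operator norm, then $\rho$ is bi-Lipschitz and $|\partial\tau|+|\bar\partial\tau|\le\varepsilon$. Hence $|\mu_\rho|\le(\varepsilon-|\partial\tau|)/(1-|\partial\tau|)\le\varepsilon$, that is,
\begin{align}
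\label{eq:k-grad}
k(\rho)\le|\nabla\tau|_\infty.
\end{align}

\noindent\textbf{Lifted action.} Let $r_L=2^{j_L}$ be the radius of the last-layer filters. A similarity $g$ is determined by the two distinct points $g(0)$ and $g(r_L)$. Moving both points by $\rho$ defines a homeomorphism of $\rst$,
\begin{align}
\label{eq:lift}
\hat\rho(u,a)=\left(\rho(u),\ \frac{\rho(u+r_La)-\rho(u)}{r_L}\right).
\end{align}
By construction, $\widehat{\rho_1\circ\rho_2}=\hat\rho_1\circ\hat\rho_2$, and $\hat g(g')=gg'$ for $g\in\rst$. So $f\mapsto f\circ\hat\rho^{-1}$ is a representation of the group of orientation-preserving homeomorphisms that extends $D^{(L)}$. It depends on neither the input nor the weights.

\subsection{Architecture}
\label{sec:arch}

Layer $l$ has $M_l$ channels and filter radius $r_l=2^{j_l}$, with $j_1\le\dots\le j_L$. For a function $w$ supported in $\overline\DD$ and a complex number $h\ne0$, put
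\begin{align*}
I_{w,h}f(u)=\int f(u+hz)\,w(z)\,dz,
\end{align*}
where $dz$ is area measure. Starting from $x^{(0)}(u,a,\lambda)=x(u,\lambda)$, the network computes
\begin{align}
\label{eq:layer}
x^{(l)}(u,a,\lambda)=\sigma\bigg(\sum_{\lambda'}\int I_{w^{(l)}_{\lambda',\lambda}(\cdot,\zeta),\,ar_l}\big[x^{(l-1)}(\cdot,a\zeta,\lambda')\big](u)\,dm_l(\zeta)+b^{(l)}(\lambda)\bigg).
\end{align}
Here $m_1$ is the unit mass at $\zeta=1$, and for $l>1$, $m_l$ is a finite positive measure on $\{1/2\le|\zeta|\le2\}$. The filters are jointly measurable and satisfy
\begin{align*}
w^{(l)}_{\lambda',\lambda}(\cdot,\zeta)\in H^1_0(\DD),\qquad\int\big\|\nabla w^{(l)}_{\lambda',\lambda}(\cdot,\zeta)\big\|_{L^2}\,dm_l(\zeta)<\infty.
\end{align*}
The model of \cite{gao}, with filters $W^{(l)}$, corresponds to $w^{(l)}(z,\zeta)=r_l^2W^{(l)}(r_lz,\theta',\alpha')$, where $\zeta=2^{\alpha'}e^{i\theta'}$ and $dm_l=d\theta'd\alpha'/2\pi$. Discrete measures $m_l$, which give finitely many inter-rotation and inter-scale connections, are also allowed.

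We write $x^{(l)}[x]$ for the features of the input $x$. Since $H^1_0(\DD)\subset L^q$ for all $q<\infty$, they are well defined and continuous on $\rst$ for $l\ge1$ whenever $x\in L^s_{\rm loc}$ for some $s>1$. Induction on \eqref{eq:layer} gives the exact equivariance of \cite[Proposition~1]{gao}:
\begin{align}
\label{eq:equiv}
x^{(l)}[x\circ g](g',\lambda)=x^{(l)}[x](gg',\lambda),\qquad g,g'\in\rst.
\end{align}

\section{Robust Equivariance to Quasiconformal Deformation}

We first summarize the filters in a single number $\Gamma$. We then state the stability estimates and the results showing that they are sharp. All proofs are in the appendix.

\subsection{Size of the Convolutional Filters}

For a vector $v$ of $M$ channel values, let $|v|=(M^{-1}\sum_\lambda v_\lambda^2)^{1/2}$. Fix any $\Lambda\ge1$, and define
\begin{align*}
[w]=\max\left\{\|w\|_{L^1},\ \frac{\sqrt\pi}{\Lambda}\|\nabla w\|_{L^2}\right\},\qquad
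\mathbf B_l(\lambda,\lambda')=\int\big[w^{(l)}_{\lambda',\lambda}(\cdot,\zeta)\big]\,dm_l(\zeta).
\end{align*}
Let $B_l$ be the operator norm of the matrix $\mathbf B_l$ with respect to $|\cdot|$, and put
\begin{align*}
\Gamma=\Lambda^3L^4\prod_{l=1}^LB_l.
\end{align*}
One may think of $B_l$ as the gain of layer $l$, and of $\Lambda$ as the spatial frequency allowed in the filters.

In \cite{gao}, the filters are expanded as
\begin{align*}
w^{(1)}_{\lambda',\lambda}=\sum_i\mathsf a^{(1)}_{\lambda',\lambda}(i)\psi_i(z),\qquad
w^{(l)}_{\lambda',\lambda}=\sum_{i,m,n}\mathsf a^{(l)}_{\lambda',\lambda}(i,m,n)\psi_i(z)\varphi_m(\theta')\xi_n(\alpha').
\end{align*}
The Fourier-Bessel (FB) functions $\psi_i$ are the Dirichlet eigenfunctions of $\DD$, with eigenvalues $\gamma_i$. We normalize them by $\|\psi_i\|_{L^2}^2=\pi$; unit normalization only improves the bounds. The Fourier basis $\varphi_m$ is orthonormal for $d\theta'/2\pi$, and the $\xi_n$ are the orthonormal Dirichlet eigenfunctions of $[-1,1]$. Let $\|\cdot\|_{\rm FB}$ be the $\ell^2$ norm in $i$, or in $(i,m)$, with weights $\gamma_i$. The hypotheses of \eqref{eq:glz} are the following.

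\noindent\textbf{(A1):} The function $\sigma:\R\to\R$ is $1$-Lipschitz.

\noindent\textbf{(A2):} The network has the form used in \cite{gao}, and
\begin{align*}
&\pi\max\Big\{\sup_\lambda\sum_{\lambda'}\|\mathsf a^{(1)}_{\lambda',\lambda}\|_{\rm FB},\ \frac{M_0}{M_1}\sup_{\lambda'}\sum_\lambda\|\mathsf a^{(1)}_{\lambda',\lambda}\|_{\rm FB}\Big\}\le1,\\
&\pi\max\Big\{\sup_\lambda\sum_{\lambda',n}\|\mathsf a^{(l)}_{\lambda',\lambda}(\cdot,n)\|_{\rm FB},\ \frac{2M_{l-1}}{M_l}\sum_n\sup_{\lambda'}\sum_\lambda\|\mathsf a^{(l)}_{\lambda',\lambda}(\cdot,n)\|_{\rm FB}\Big\}\le1,\quad l>1.
\end{align*}

\noindent\textbf{(A3):} The field $\tau$ is $C^2$ and $|\nabla\tau|_\infty<1/5$.

Our theorems require only \textbf{(A1)}. The next proposition specializes them to \textbf{(A2)}.

\begin{prop}
\label{prop:A2}
Under \textbf{(A2)}, the choice $\Lambda=\sqrt8$ gives $B_l\le1/\sqrt8$ for all $l$. Consequently $\Gamma\le C2^{-L}$ with an absolute constant $C$.
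\end{prop}

\subsection{Stability in Terms of Conformal Distortion}

For $2\le p\le\infty$, an image $x$ and a feature map $f$, define
\begin{gather*}
\|x\|_p^2=\frac1{M_0}\sum_\lambda\|x(\cdot,\lambda)\|_{L^p}^2,\\
\|f\|_{p,\alpha}^2=\frac1{M_L}\sum_\lambda\big\|f(u,2^\alpha e^{i\theta},\lambda)\big\|^2_{L^p(du\,d\theta/2\pi)},\qquad\|f\|_p=\sup_{\alpha\in\R}\|f\|_{p,\alpha}.
\end{gather*}
For $p=2$, the norms $\|x\|_2$ and $\|f\|_2$ are those in \eqref{eq:glz}. The following is our main result.

\begin{thm}
\label{thm:main}
Assume \textbf{(A1)}, and let $2\le p\le\infty$ and $1\le K_0<p$. For every quasiconformal $\rho$ with $K(\rho)\le K_0$ and every input $x$ with $x\circ\rho\in L^p$,
\begin{align}
\label{eq:main}
\left\|x^{(L)}[x\circ\rho]-x^{(L)}[x]\circ\hat\rho\right\|_p\le C\,\Gamma\,k(\rho)\,\|x\circ\rho\|_p.
\end{align}
The constant $C$ depends only on $p$ and $K_0$, and it is absolute when $p=\infty$.
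\end{thm}

For $p=2$, the condition $K(\rho)<2$ reads $k(\rho)<1/3$. By \eqref{eq:k-grad}, every transformation $D_g^{(0)}D_\tau$ allowed in \eqref{eq:glz} is covered with $K_0=3/2$, and the factor $2^\beta$ is contained in $\|x\circ\rho\|_2$.

If the features are not realigned, a displacement term must appear. The gradient of $\tau$ still does not.

\begin{thm}
\label{thm:unwarped}
Assume \textbf{(A1)}. Let $\rho=\id-\tau$ be any quasiconformal map with $\tau$ bounded, let $x,D_\tau x\in L^2$, and let $g\in\rst$ have scaling factor $2^\beta$. With an absolute constant $C$, for every $\alpha\in\R$,
\begin{align}
\label{eq:unwarped}
\left\|x^{(L)}[D^{(0)}_gD_\tau x]-D^{(L)}_gx^{(L)}[x]\right\|_{2,\alpha+\beta}\le C\,\Gamma\,2^\beta\left(k(\rho)+2^{-j_L-\alpha}|\tau|_\infty\right)\big(\|x\|_2+\|D_\tau x\|_2\big).
\end{align}
Under \textbf{(A1)}--\textbf{(A3)}, the right side is at most $C2^{\beta-L}\big(k(\rho)+2^{-j_L-\alpha}|\tau|_\infty\big)\|x\|_2$, and $k(\rho)\le|\nabla\tau|_\infty$.
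\end{thm}

For classification, the last layer is max-pooled over the group \cite{gao}. The lift then plays no role in the statement.

\begin{cor}
\label{cor:pool}
Assume \textbf{(A1)}, and let $\Phi(x)_\lambda=\sup_{g\in\rst}x^{(L)}[x](g,\lambda)$. With an absolute constant $C$, for every quasiconformal $\rho$ and every bounded input $x$,
\begin{align*}
|\Phi(x\circ\rho)-\Phi(x)|\le C\,\Gamma\,k(\rho)\,\|x\|_\infty.
\end{align*}
\end{cor}

\begin{rmk}
The ratio $k(\rho)/|\nabla\tau|_\infty$ can be arbitrarily small. Given $\chi_0\in\CC$ and $0<\varepsilon<1$, take a smooth $\chi:\R\to\CC$ with $|\chi'|\le\varepsilon$ and values on the segment $[0,\chi_0]$, equal to $\chi_0$ near $-\infty$ and to $0$ on $[\log\varepsilon,\infty)$. Then $\rho(z)=ze^{\chi(\log|z|)}$ is a diffeomorphism with $|\mu_\rho|=|\chi'|/|2+\chi'|$, so
\begin{align*}
k(\rho)\le\varepsilon,\qquad|\tau|_\infty\le2\varepsilon,\qquad|\nabla\tau|_\infty\ge|e^{\chi_0}-1|.
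\end{align*}
For $\chi_0=i/10$ and $\varepsilon\to0$, \textbf{(A3)} holds and the right sides of \eqref{eq:main} and \eqref{eq:unwarped} tend to zero, while that of \eqref{eq:glz} does not. Other values of $\chi_0$ rotate and magnify the center of the image by any prescribed amount.
\end{rmk}

\begin{rmk}
The decay $2^{-L}$ arises because \textbf{(A2)} makes every layer a strict contraction, which shrinks the centered features as well. Our proof does not depend on this: when only $B_l\le1$, the estimates hold with $\Gamma\le\Lambda^3L^4$. We do not claim that these exponents are optimal, and we have not computed the absolute constants.
\end{rmk}

\subsection{Sharpness}

Could another realignment of the features do better than \eqref{eq:lift}? Let $\mathcal E_p(\rho)$ be the infimum of all $\varepsilon>0$ for which some Borel map $T:\rst\to\rst$ satisfies
\begin{align}
\label{eq:anyT}
\left\|x^{(L)}[x\circ\rho]-x^{(L)}[x]\circ T\right\|_p\le\varepsilon\|x\circ\rho\|_p\qquad\text{for all }x\in C_c.
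\end{align}
Call a network \emph{non-constant} if $x^{(L)}[x]\ne x^{(L)}[0]$ for some $x\in C_c$.

\begin{thm}
\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every non-constant network satisfying \textbf{(A1)} and every $2\le p\le\infty$, there is $c>0$ with the following property. If a homeomorphism $\rho$ of $\CC$ is differentiable at $z_0$ with positive Jacobian, then $\mathcal E_p(\rho)\ge c\,|\bar\partial\rho(z_0)/\partial\rho(z_0)|$. In particular, $\mathcal E_p(\rho)\ge c\,k(\rho)$ for every quasiconformal $\rho$.
\item For every $L$ and $2\le p<\infty$, there are a network satisfying \textbf{(A1)} and \textbf{(A2)} and a map with $K(\rho)=p$ for which \eqref{eq:main} fails for every finite $C$.
\item For every non-constant network satisfying \textbf{(A1)}, there is $c>0$ such that, for every $\alpha\in\R$ and every constant field $\tau\equiv t>0$, some nonzero $x\in C_c$ satisfies
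\begin{align*}
\left\|x^{(L)}[D_\tau x]-x^{(L)}[x]\right\|_{2,\alpha}\ge c\min\{1,2^{-\alpha}t\}\,\|x\|_2.
\end{align*}
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} and part (a) determine the best possible equivariance error of each non-constant network, up to constants independent of the deformation:
\begin{align*}
c\,k(\rho)\le\mathcal E_p(\rho)\le C\,\Gamma\,k(\rho)\qquad\text{whenever }K(\rho)\le K_0<p.
\end{align*}

\begin{rmk}
By part (c), the factor $2^{-\alpha}$ in \eqref{eq:unwarped} is necessary. In particular, \eqref{eq:glz} cannot hold as stated in the arXiv version of \cite{gao}, with a supremum over all $\alpha\in\R$: take $\tau\equiv t$ and $2^\alpha=t$, and let $t\to0$. On any range of scales bounded below, such as the truncated ranges used in practice, Theorem~\ref{thm:unwarped} recovers an estimate of that form. Theorem~\ref{thm:main} holds on all scales at once.
\end{rmk}

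\appendix

\section{Proof of Proposition~\ref{prop:A2}}

\begin{proof}
For $w\in H_0^1(\DD)$, integration by parts and Cauchy--Schwarz give
\begin{align*}
2\|w\|_{L^1}=-\int_\DD z\cdot\nabla|w|\,dz\le\sqrt{\pi/2}\,\|\nabla w\|_{L^2}.
\end{align*}
So $[w]=\sqrt{\pi/8}\,\|\nabla w\|_{L^2}$ when $\Lambda=\sqrt8$. The gradients $\nabla\psi_i$ are orthogonal with $\|\nabla\psi_i\|_{L^2}^2=\pi\gamma_i$. Hence $\sqrt8\,\mathbf B_1(\lambda,\lambda')=\pi\|\mathsf a^{(1)}_{\lambda',\lambda}\|_{\rm FB}$. For $l>1$, the triangle inequality in $n$, Cauchy--Schwarz in $\theta'$, and $\|\xi_n\|_{L^1}\le\sqrt2$ give
\begin{align*}
\sqrt8\,\mathbf B_l(\lambda,\lambda')\le\sqrt2\,\pi\sum_n\|\mathsf a^{(l)}_{\lambda',\lambda}(\cdot,n)\|_{\rm FB}.
\end{align*}
In both cases, \textbf{(A2)} bounds the product of the largest row sum and the largest column sum of $\sqrt8\,\mathbf B_l$ by $M_l/M_{l-1}$. Schur's test and the normalization of $|\cdot|$ yield $\sqrt8B_l\le1$. Thus $\Gamma\le8^{3/2}L^48^{-L/2}\le C2^{-L}$.
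\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The argument has two components. Proposition~\ref{prop:features} dominates the features at all orientations and scales by a single function of position. Proposition~\ref{prop:small} treats deformations of small conformal distortion.

Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. Let $\cM$ be the centered Hardy--Littlewood maximal operator, and let $\cM_sf=(\cM|f|^s)^{1/s}$, applied channel by channel. It is bounded on $L^p$ for $p>s$, and $\cM_{3/2}$ is bounded uniformly in $2\le p\le\infty$. By \eqref{eq:equiv}, $x^{(l)}[0]$ depends only on the channel. We write
\begin{align*}
\tilde x^{(l)}=x^{(l)}[x]-x^{(l)}[0],\qquad\bPi_l=\mathbf B_l\cdots\mathbf B_1,\qquad Q_h(u)=\frac{\rho(u+h)-\rho(u)}h,
\end{align*}
with $\bPi_0$ the identity matrix. For an image $x$, let $\mathbf x$ be the vector with entries $\|x(\cdot,\lambda)\|_{L^p}$. Finally, for $A\in\CC\setminus\{0\}$, let
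\begin{align*}
d(A)=\min\big\{1,\ \min\{|\xi|:e^\xi=A\}\big\}.
\end{align*}
Then $d(AA')\le d(A)+d(A')$, $d(1/A)=d(A)$, and $d(A)$ is comparable to $\min\{1,|A-1|\}$.

\begin{prop}
\label{prop:features}
Assume \textbf{(A1)}. For all $l\ge1$, $a\ne0$ and $\lambda$:
\begin{enumerate}[label=(\alph*)]
\item $\|\tilde x^{(l)}(\cdot,a,\lambda)\|_{L^p}\le(\bPi_l\mathbf x)_\lambda$;
\item $|\tilde x^{(l)}(u,a,\lambda)|\le C_s\Lambda l^2\,\big(\bPi_l\,\cM_sx(u)\big)_\lambda$ for every $u$ and every $s>1$.
\end{enumerate}
\end{prop}

\begin{prop}
\label{prop:small}
There is an absolute constant $k_0>0$ with the following property. Assume \textbf{(A1)}, $k=k(\rho)\le k_0$, and $y=x\circ\rho\in L^p$ with $2\le p\le\infty$. Fix $a\ne0$ and a continuous $\kappa:\CC\to\CC\setminus\{0\}$, and put $\omega=\sup_ud(Q_{ar_L}(u)/\kappa(u))$. Then, for every $\lambda$,
\begin{align*}
\big\|x^{(L)}[y](u,a,\lambda)-x^{(L)}[x](\rho(u),\kappa(u)a,\lambda)\big\|_{L^p(du)}\le C\Lambda^3L^4(k+\omega)(\bPi_L\mathbf y)_\lambda.
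\end{align*}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:features}}

\begin{proof}
Given channels $\lambda_0,\dots,\lambda_l=\lambda$ and points $\zeta_1,\dots,\zeta_l$, put
\begin{align}
\label{eq:path}
w_i=w^{(i)}_{\lambda_{i-1},\lambda_i}(\cdot,\zeta_i),\qquad h_i=a\,\zeta_l\cdots\zeta_{i+1}\,r_i.
\end{align}
Applying \textbf{(A1)} in each layer, we obtain for any two inputs
\begin{align}
\label{eq:expand}
\big|x^{(l)}[x]-x^{(l)}[x']\big|(u,a,\lambda)\le\sum_{\lambda_0,\dots,\lambda_{l-1}}\int I_{|w_l|,h_l}\cdots I_{|w_1|,h_1}\big[|x-x'|(\cdot,\lambda_0)\big](u)\prod_{i=1}^ldm_i(\zeta_i).
\end{align}
Take $x'=0$. Since $I_{|w|,h}$ has norm at most $[w]$ on $L^p$, part (a) follows from Minkowski's inequality.

For (b), fix the data in \eqref{eq:path} and choose $i$ with $|h_i|$ maximal. The composite operator in \eqref{eq:expand} has a convolution kernel supported in the disk of radius $l|h_i|$. Let $s'$ be conjugate to $s$. By the inequalities of Young and Sobolev, the $L^{s'}$ norm of this kernel is at most
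\begin{align*}
|h_i|^{-2/s}\|w_i\|_{L^{s'}}\prod_{j\ne i}\|w_j\|_{L^1}\le C_s\Lambda|h_i|^{-2/s}\prod_j[w_j].
\end{align*}
By H\"older's inequality, the integrand in \eqref{eq:expand} is at most $C_s\Lambda l^{2/s}\prod_j[w_j]\cdot\cM_sx(u,\lambda_0)$. Summing and integrating gives (b).
\end{proof}

\subsection{Lemmas on Quasiconformal Maps}

Call a map \emph{normalized} if it fixes $0$ and $1$, and write $J_\rho$ for the Jacobian. We use the following facts about quasiconformal maps of $\CC$ with $K(\rho)\le K$, all of which can be found in \cite{aim}.
\begin{enumerate}[label=\textbf{(Q\arabic*)},leftmargin=3em]
\item The inverse is quasiconformal with $k(\rho^{-1})=k(\rho)$. The map $\rho$ is differentiable with $J_\rho>0$ almost everywhere, preserves null sets, and obeys the change of variables formula.
\item There is $H=H(K)$ such that $\max_{|z-u|=r}|\rho(z)-\rho(u)|\le H\min_{|z-u|=r}|\rho(z)-\rho(u)|$ for all $u$ and $r$. Normalized maps satisfy $\sup_{\DD_R}|\rho|\le C(K,R)$.
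\item (Ahlfors--Bers \cite{ab}.) Every measurable $\mu$ with $\|\mu\|_\infty<1$ is the coefficient of a unique normalized quasiconformal map $\phi^\mu$. For each $z$, the function $t\mapsto\phi^{t\mu}(z)$ is holomorphic on $\{|t|\,\|\mu\|_\infty<1\}$.
\item (Astala \cite{astala}; see \cite[Chapter~13]{aim}.) If $1\le q<K/(K-1)$, then for every disk $B$,
\begin{align*}
\Big(\frac1{|B|}\int_BJ_\rho^q\Big)^{1/q}\le C(K,q)\frac{|\rho(B)|}{|B|}.
\end{align*}
\end{enumerate}
The first two lemmas are standard consequences, which we prove in the form needed.

\begin{lemma}
\label{lem:max}
If $K(\rho)\le K$, $s\ge1$ and $t>sK$, then $(\cM_sf)(\rho(u))\le C(K,s,t)\,\cM_t(f\circ\rho)(u)$ for all $u$.
\end{lemma}

\begin{proof}
Let $B'$ be a disk centered at $\rho(u)$, and let $B$ be the smallest disk centered at $u$ that contains $\rho^{-1}(B')$. Some point of $\partial B$ is mapped to $\partial B'$, so $|\rho(B)|\le H^2|B'|$ by (Q2). The exponent $q$ conjugate to $t/s$ is smaller than $K/(K-1)$. Hence H\"older's inequality and (Q4) give
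\begin{align*}
\int_{B'}|f|^s\le\int_B|f\circ\rho|^sJ_\rho\le C(K,q)\,|\rho(B)|\,\big(\cM_t(f\circ\rho)(u)\big)^s.
\end{align*}
Divide by $|B'|$ and take the supremum over $B'$.
\end{proof}

In particular, the inputs $x$ in Theorem~\ref{thm:main} belong to $L^s_{\rm loc}$ for some $s>1$, so their features are well defined.

\begin{lemma}
\label{lem:near}
There are absolute constants $0<k_0\le1/21$ and $C$, with $Ck_0\le1$, such that every normalized quasiconformal $\phi$ with $k=k(\phi)\le k_0$ satisfies
\begin{align*}
\sup_{\DD_5}|\phi-\id|+\|\nabla(\phi-\id)\|_{L^8(\DD_5)}\le Ck.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $k>0$. Put $\mu=\mu_\phi$ and $f=\phi-\id$. For $z\in\DD_6$, the function $t\mapsto\phi^{t\mu/k}(z)-z$ is holomorphic on $|t|<1$ by (Q3). It vanishes at $0$ and is bounded by an absolute constant on $|t|\le1/2$ by (Q2). The Schwarz lemma at $t=k$ gives $\sup_{\DD_6}|f|\le Ck$.

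Since $K(\phi)\le11/10$, (Q4) and $\|\nabla\phi\|^2\le K(\phi)J_\phi$ show that $f\in W^{1,8}_{\rm loc}$. Fix $\chi\in C_c^\infty(\DD_6)$ equal to $1$ on $\DD_5$. Then
\begin{align*}
\bar\partial(\chi f)-\mu\,\partial(\chi f)=\chi\mu+(\bar\partial\chi-\mu\,\partial\chi)f,
\end{align*}
and the right side has $L^8$ norm at most $Ck$. The Calder\'on--Zygmund inequality gives $\|\partial(\chi f)\|_{L^8}\le C_8\|\bar\partial(\chi f)\|_{L^8}$. If $C_8k_0\le1/2$, it follows that $\|\nabla(\chi f)\|_{L^8}\le Ck$. Finally, decrease $k_0$ so that $Ck_0\le1$.
\end{proof}

This fixes $k_0$. The next lemma is the basic estimate for a single filter. The Jacobians involved need not be bounded, so we smooth the filter at the scale of the perturbation.

\begin{lemma}
\label{lem:filter}
Let $\phi$ be normalized with $k=k(\phi)\le k_0$, let $|A-1|\le1/2$, and put $f=A\phi$. For $w\in H^1_0(\DD)$, the function $(w\circ f)J_f$ vanishes outside $\DD_5$, and
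\begin{align*}
\|(w\circ f)J_f-w\|_{L^2}\le C\,(k+|A-1|)\,\|\nabla w\|_{L^2}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $\|\nabla w\|_{L^2}=1$ and $\varepsilon=k+|A-1|>0$; note that $\varepsilon\le1$. Apply Lemma~\ref{lem:near} to $\phi$ and to $\phi^{-1}$. Since $f^{-1}(z)=\phi^{-1}(z/A)$, we get $f^{-1}(\DD_2)\subset\DD_5$ and
\begin{align*}
\sup_{\DD_5}|f-\id|+\|J_f-1\|_{L^4(\DD_5)}+\|J_{f^{-1}}-1\|_{L^2(\DD_2)}\le C\varepsilon.
\end{align*}
Let $w_\varepsilon$ be the convolution of $w$ with a standard mollifier of radius $\varepsilon$, and let $v=w-w_\varepsilon$. Both vanish outside $\DD_2$. We have $\|v\|_{L^2}\le\varepsilon$ and $\|\nabla v\|_{L^2}\le2$, so Ladyzhenskaya's inequality gives $\|v\|_{L^4}^2\le C\|v\|_{L^2}\|\nabla v\|_{L^2}\le C\varepsilon$. Write
\begin{align*}
(w\circ f)J_f-w=(w\circ f)(J_f-1)+(w_\varepsilon\circ f-w_\varepsilon)+v\circ f-v.
\end{align*}
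We check that the first three terms also have $L^2$ norm at most $C\varepsilon$. For the first, use H\"older's inequality and
\begin{align*}
\|w\circ f\|_{L^4}^4=\int w^4J_{f^{-1}}\le\|w\|_{L^8}^4\|J_{f^{-1}}\|_{L^2(\DD)}\le C.
\end{align*}
The second vanishes outside $\DD_5$. On $\DD_5$, the mean value theorem gives
\begin{align*}
|w_\varepsilon(f(z))-w_\varepsilon(z)|\le C\varepsilon^{-1}\int_{|z'-z|\le C\varepsilon}|\nabla w(z')|\,dz',
\end{align*}
and Young's inequality applies. For the third,
\[
\|v\circ f\|_{L^2}^2=\int v^2J_{f^{-1}}\le\|v\|_{L^2}^2+\|v\|_{L^4}^2\|J_{f^{-1}}-1\|_{L^2(\DD_2)}\le C\varepsilon^2.\qedhere
\]
\end{proof}

To apply these lemmas to $\rho$, we use the normalized maps
\begin{align*}
\phi_{u,h}(z)=\frac{\rho(u+hz)-\rho(u)}{hQ_h(u)},\qquad k(\phi_{u,h})=k(\rho).
\end{align*}
For a function $Y\ge0$, define
\begin{align*}
Z_hY(u)=\Big(\int_{\DD_5}Y(u+hz)^2\,dz\Big)^{1/2}+\cM_{3/2}Y(u).
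\end{align*}
Minkowski's inequality in $L^{p/2}$ and the maximal theorem show that
\begin{align}
\label{eq:Z}
\|Z_hY\|_{L^p}\le C\|Y\|_{L^p},\qquad2\le p\le\infty.
\end{align}

\begin{lemma}
\label{lem:comm}
Let $k=k(\rho)\le k_0$, and suppose that $|f\circ\rho|\le Y$ almost everywhere, where $Y\in L^p$ and $p\ge2$. For all $w\in H_0^1(\DD)$, all $u$, and all nonzero $h,\kappa\in\CC$,
\begin{align*}
\big|I_{w,h}(f\circ\rho)(u)-I_{w,\kappa h}f(\rho(u))\big|\le C\Lambda[w]\,\big(k+d(Q_h(u)/\kappa)\big)\,Z_hY(u).
\end{align*}
\end{lemma}

\begin{proof}
Let $A=Q_h(u)/\kappa$ and $\phi=\phi_{u,h}$, so that $\rho(u+hz)=\rho(u)+\kappa hA\phi(z)$. A change of variables gives
\begin{align*}
I_{w,\kappa h}f(\rho(u))=\int(f\circ\rho)(u+hz)\,w(A\phi(z))\,J_{A\phi}(z)\,dz.
\end{align*}
If $|A-1|\le1/2$, the claim follows from Lemma~\ref{lem:filter} and Cauchy--Schwarz. Otherwise $d(A)$ is bounded below, and we estimate the two terms separately. By the inequalities of H\"older and Sobolev, they are at most $C\Lambda[w]\cM_{3/2}Y(u)$ and $C\Lambda[w](\cM_{5/4}f)(\rho(u))$. Since $\frac54\cdot\frac{11}{10}<\frac32$, Lemma~\ref{lem:max} gives $(\cM_{5/4}f)(\rho(u))\le C\cM_{3/2}Y(u)$.
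\end{proof}

The local rotation and scaling $Q_h$ seen by an early layer can be far from that seen by the last layer. The final lemma shows that the two are close on average, however small the early filters are.

\begin{lemma}
\label{lem:frame}
Let $k=k(\rho)\le k_0$, $0<|h'|\le2^L|h|$ and $|u_1-u_0|\le2^L|h|$. Then
\begin{align*}
\Big(\int_\DD d\big(Q_{h'}(u_1+hz)/Q_h(u_0)\big)^4\,dz\Big)^{1/4}\le CLk.
\end{align*}
\end{lemma}

\begin{proof}
For all $u,z$ and nonzero $h,t$,
\begin{align}
\label{eq:quot}
\frac{Q_{th}(u+hz)}{Q_h(u)}-1=\frac{(\phi_{u,h}-\id)(z+t)-(\phi_{u,h}-\id)(z)}t.
\end{align}
By Lemma~\ref{lem:near}, a step $(u,h)\to(u+hz,th)$ with $|z|\le2$ and $1/2\le|t|\le2$ multiplies $Q$ by a factor $A$ with $d(A)\le Ck$. Suppose that $|u-u_0|\le2^{L+1}|h|$ and $|h|\le|h''|\le2^L|h|$. We can go from $(u_0,h)$ to $(u_0,2^Lh)$ in $L$ steps, then to $(u,2^Lh)$ in one step, and then to $(u,h'')$ in $L$ steps. Hence
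\begin{align}
\label{eq:chain}
d\big(Q_{h''}(u)/Q_h(u_0)\big)\le CLk.
\end{align}
This proves the lemma when $|h'|\ge|h|$. When $|h'|<|h|$, \eqref{eq:chain} allows us to replace $Q_h(u_0)$ by $Q_h(u_1)$. Apply \eqref{eq:quot} with $u=u_1$ and $t=h'/h$. Its right side is a difference quotient with $|t|<1$, so its $L^4(\DD)$ norm is at most $\|\nabla(\phi_{u_1,h}-\id)\|_{L^4(\DD_2)}\le Ck$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}

\begin{proof}
Put $Y^{(l)}=\bPi_l\,\cM_{3/2}y$. By Proposition~\ref{prop:features}(b) with $s=5/4$ and Lemma~\ref{lem:max},
\begin{align}
\label{eq:Y}
|\tilde x^{(l)}(\rho(u),a',\lambda)|\le C\Lambda L^2\,Y^{(l)}_\lambda(u)\quad\text{for all }a',\qquad\|Y^{(l)}_\lambda\|_{L^p}\le C(\bPi_l\mathbf y)_\lambda.
\end{align}
This also holds for $l=0$, since $|y|\le\cM_{3/2}y$ almost everywhere.

\emph{Step 1: a recursion at a fixed output position.} Fix $u_0$, and freeze $\kappa_0=\kappa(u_0)$ in all layers. Define
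\begin{align*}
e_l(u,a',\lambda)=\big|x^{(l)}[y](u,a',\lambda)-x^{(l)}[x](\rho(u),\kappa_0a',\lambda)\big|.
\end{align*}
Then $e_0=0$, and we must estimate $e_L(u_0,a,\lambda)$. Abbreviate $w=w^{(l)}_{\lambda',\lambda}(\cdot,\zeta)$ and $h=a'r_l$, and let $f=x^{(l-1)}[x](\cdot,\kappa_0a'\zeta,\lambda')$. Using \textbf{(A1)} in \eqref{eq:layer}, and adding and subtracting $I_{w,h}(f\circ\rho)(u)$, we find
\begin{align*}
e_l(u,a',\lambda)\le\sum_{\lambda'}\int\Big(I_{|w|,h}\big[e_{l-1}(\cdot,a'\zeta,\lambda')\big](u)+\big|I_{w,h}(f\circ\rho)(u)-I_{w,\kappa_0h}f(\rho(u))\big|\Big)\,dm_l(\zeta).
\end{align*}
The last difference is unchanged when a constant is subtracted from $f$, so we may replace $f$ by the centered feature. By \eqref{eq:Y} and Lemma~\ref{lem:comm}, it is at most
\begin{align*}
C\Lambda^2L^2[w]\,\big(k+d(Q_h(u)/\kappa_0)\big)\,Z_hY^{(l-1)}_{\lambda'}(u).
\end{align*}
Now iterate from layer $L$ downward. We use the notation \eqref{eq:path} with top layer $L$, so that $\lambda_L=\lambda$, $h_L=ar_L$ and $|h_i|\le2^{L-i}|h_L|$. The result is
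\begin{align}
\label{eq:unroll}
e_L(u_0,a,\lambda)\le C\Lambda^2L^2\sum_{l=1}^L\ \sum_{\lambda_{l-1},\dots,\lambda_{L-1}}\int[w_l]\,R(u_0)\prod_{i=l}^Ldm_i(\zeta_i),
\end{align}
where
\begin{align*}
R(u_0)=\int\big(k+d(Q_{h_l}(u_0+z)/\kappa(u_0))\big)\,Z(u_0+z)\,d\nu(z),\qquad Z=Z_{h_l}Y^{(l-1)}_{\lambda_{l-1}}.
\end{align*}
Here $\nu$ is the image of $\prod_{i>l}|w_i(z_i)|\,dz_i$ under $(z_i)\mapsto\sum_{i>l}h_iz_i$, and $\nu=\delta_0$ if $l=L$. Its mass is at most $V=\prod_{i>l}[w_i]$. Neither $Z$ nor $\nu$ depends on $u_0$, which will allow us to integrate in $u_0$.

\emph{Step 2: the discrepancy between layers.} We claim that, for every $u_0$,
\begin{align}
\label{eq:disc}
\int\big(k+d(Q_{h_l}(u_0+z)/\kappa(u_0))\big)^2\,d\nu(z)\le C\Lambda L^2(k+\omega)^2V.
\end{align}
For $l=L$ this follows from the definition of $\omega$. For $l<L$, we have
\begin{align*}
d\big(Q_{h_l}(u_0+z)/\kappa(u_0)\big)\le\omega+d\big(Q_{h_l}(u_0+z)/Q_{h_L}(u_0)\big).
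\end{align*}
Fix $z_i\in\DD$ for $l<i<L$, and put $u_1=u_0+\sum_{l<i<L}h_iz_i$. Then $|u_1-u_0|\le2^L|h_L|$. By Cauchy--Schwarz and Lemma~\ref{lem:frame},
\begin{align*}
\int d\big(Q_{h_l}(u_1+h_Lz_L)/Q_{h_L}(u_0)\big)^2\,|w_L(z_L)|\,dz_L\le CL^2k^2\|w_L\|_{L^2}\le C\Lambda L^2k^2[w_L].
\end{align*}
Integration in the remaining variables proves \eqref{eq:disc}.

\emph{Step 3: integration over the output position.} By Cauchy--Schwarz and \eqref{eq:disc},
\begin{align*}
R(u_0)^2\le C\Lambda L^2(k+\omega)^2V\int Z(u_0+z)^2\,d\nu(z).
\end{align*}
Minkowski's inequality in $L^{p/2}(du_0)$, together with \eqref{eq:Z} and \eqref{eq:Y}, gives
\begin{align*}
\|R\|_{L^p}\le C\Lambda^{1/2}L(k+\omega)\,V\,(\bPi_{l-1}\mathbf y)_{\lambda_{l-1}}.
\end{align*}
Insert this into \eqref{eq:unroll}. For each $l$, summing and integrating $[w_l]\,V\,(\bPi_{l-1}\mathbf y)_{\lambda_{l-1}}$ produces exactly $(\bPi_L\mathbf y)_\lambda$. There are $L$ values of $l$, so the total is at most $C\Lambda^{5/2}L^4(k+\omega)(\bPi_L\mathbf y)_\lambda$.
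\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $y=x\circ\rho$ and $k=k(\rho)$. We prove that, for every $a$ and $\lambda$,
\begin{align}
\label{eq:channel}
\big\|x^{(L)}[y](u,a,\lambda)-x^{(L)}[x](\hat\rho(u,a),\lambda)\big\|_{L^p(du)}\le C\Lambda^3L^4\,k\,(\bPi_L\mathbf y)_\lambda,
\end{align}
with $C$ as in the theorem. This implies \eqref{eq:main}, since $|\bPi_L\mathbf y|\le B_1\cdots B_L\|y\|_p$.

If $k\le k_0$, apply Proposition~\ref{prop:small} with $\kappa=Q_{ar_L}$. Then $(\rho(u),\kappa(u)a)=\hat\rho(u,a)$ and $\omega=0$.

If $k>k_0$, it suffices to bound the two centered features separately. Proposition~\ref{prop:features}(a) handles that of $y$. When $p=\infty$ it also handles that of $x$, because $\mathbf x=\mathbf y$ and the features are continuous. When $p<\infty$, choose $s>1$ and $t$ with $sK_0<t<p$. Proposition~\ref{prop:features}(b) and Lemma~\ref{lem:max} give
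\begin{align*}
|\tilde x^{(L)}(\hat\rho(u,a),\lambda)|\le C(p,K_0)\,\Lambda L^2\big(\bPi_L\,\cM_ty(u)\big)_\lambda,
\end{align*}
and $\cM_t$ is bounded on $L^p$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:unwarped} and Corollary~\ref{cor:pool}}

\begin{proof}[Proof of Theorem~\ref{thm:unwarped}]
By \eqref{eq:equiv} and the identity $\|D_g^{(L)}f\|_{2,\alpha+\beta}=2^\beta\|f\|_{2,\alpha}$, we may take $g=\id$. Let $y=D_\tau x$ and $p=2$. Fix $a$ with $|a|=2^\alpha$, and put $h=ar_L$ and $\delta=|\tau|_\infty/|h|$. If $k(\rho)>k_0$ or $\delta>1$, then \eqref{eq:unwarped} follows from Proposition~\ref{prop:features}(a) applied to $x$ and to $y$.

Otherwise, apply Proposition~\ref{prop:small} with $\kappa\equiv1$. Since $|Q_h-1|\le2\delta$, we have $\omega\le C\delta$, and therefore
\begin{align*}
\big\|x^{(L)}[y](u,a,\lambda)-x^{(L)}[x](\rho(u),a,\lambda)\big\|_{L^2(du)}\le C\Lambda^3L^4(k(\rho)+\delta)(\bPi_L\mathbf y)_\lambda.
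\end{align*}
It remains to move $\rho(u)$ back to $u$. For $f\in L^2$ and $w\in H_0^1(\DD)$,
\begin{align*}
|I_{w,h}f(\rho(u))-I_{w,h}f(u)|&=\Big|\int f(u+hz)\big(w(z+\tau(u)/h)-w(z)\big)\,dz\Big|\\
&\le\delta\,\|\nabla w\|_{L^2}\Big(\int_{\DD_2}f(u+hz)^2\,dz\Big)^{1/2}.
\end{align*}
The right side has $L^2(du)$ norm at most $C\delta\Lambda[w]\|f\|_{L^2}$. Use this in the last layer with $f=\tilde x^{(L-1)}(\cdot,a\zeta,\lambda')$. By \textbf{(A1)} and Proposition~\ref{prop:features}(a),
\begin{align*}
\big\|x^{(L)}[x](\rho(u),a,\lambda)-x^{(L)}[x](u,a,\lambda)\big\|_{L^2(du)}\le C\delta\Lambda(\bPi_L\mathbf x)_\lambda.
\end{align*}
Adding the two bounds proves \eqref{eq:unwarped}. Under \textbf{(A3)}, $J_\rho\ge(4/5)^2$, so $\|D_\tau x\|_2\le\frac54\|x\|_2$. The final assertion now follows from Proposition~\ref{prop:A2} and \eqref{eq:k-grad}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
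By continuity, \eqref{eq:channel} with $p=\infty$ holds at every $(u,a)$. Taking suprema gives
\begin{align*}
\Phi(x\circ\rho)_\lambda\le\Phi(x)_\lambda+C\Lambda^3L^4k(\rho)(\bPi_L\mathbf x)_\lambda.
\end{align*}
The same inequality for the map $\rho^{-1}$ and the input $x\circ\rho$ gives the opposite bound. Take the norm $|\cdot|$ over channels.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

In this section, constants may depend on the network and on $p$. For a non-constant network, \eqref{eq:equiv} provides a channel $\lambda$ such that the functional
\begin{align*}
F(x)=\big(x^{(L)}[x]-x^{(L)}[0]\big)(\id,\lambda)
\end{align*}
is nonzero at some $y\in C_c$. Moreover, $F(0)=0$ and $\tilde x^{(L)}(g,\lambda)=F(x\circ g)$. When $a=1$, all the numbers $|h_i|$ in \eqref{eq:expand} lie in a compact subset of $(0,\infty)$. Cauchy--Schwarz in the first layer therefore gives
\begin{align}
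\label{eq:F}
|F(x)-F(x')|\le C\|x-x'\|_{L^2(\DD_R)}
\end{align}
for some $R$. We enlarge $R$ so that $y$ is supported in $\DD_R$.

\subsection{Proof of Part (a)}

\begin{proof}
The idea is to magnify $\rho$ at $z_0$. This yields affine maps, with shear in every direction, to which the network is nearly insensitive. Composing them produces a large shear, which no non-constant network can ignore. Let $\mathrm{Aff}$ be the group of orientation-preserving affine maps of the plane, and let $dP$ be a right Haar measure on it.

\emph{Step 1: test images that detect large affine maps.} Write $|F(y)|=3\delta$. Given a strip of half-width $\eta$, multiply $y$ by a continuous cutoff with values in $[0,1]$ that vanishes on the strip and equals $1$ outside the concentric strip of half-width $2\eta$. By \eqref{eq:F}, we can fix $\eta>0$ so small that this changes $F(y)$ by at most $\delta$, for every strip. By compactness, there are finitely many strips of half-width $\eta$ such that the intersection of $\DD_R$ with any strip of half-width $\eta/2$ lies in one of them. Let $y_1,\dots,y_N$ be the corresponding products, and set
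\begin{align*}
f(P)=\Big(\min_i|F(y_i\circ P)|-\delta\Big)_+,\qquad P\in\mathrm{Aff}.
\end{align*}
This function is continuous, and $f(\id)\ge\delta$.

We claim that its support $\Omega$ is compact. Suppose $f(P)>0$, and let $s_1\ge s_2$ be the singular values of the linear part of $P$. The set $P(\DD_R)$ lies in a strip of half-width $Rs_2$. If $Rs_2\le\eta/2$, some $y_i\circ P$ would vanish on $\DD_R$, so $s_2$ is bounded below. Next, $y_i\circ P$ is supported in a strip of half-width $R/s_1$. Thus $\delta\le Cs_1^{-1/2}$ by \eqref{eq:F}, and $s_1$ is bounded above. Finally, $P(\DD_R)$ must meet $\DD_R$, which bounds the translation part. This proves the claim.

For $E\in\mathrm{Aff}$, define
\begin{align*}
\ell(E)=\int|f(PE)-f(P)|\,dP.
\end{align*}
Right invariance gives $\ell(EE')\le\ell(E)+\ell(E')$. Outside the compact set $\Omega^{-1}\Omega$, the two functions in the integrand have disjoint supports. So there is $K_*>1$ such that
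\begin{align}
\label{eq:ell-large}
\ell(E)=2\int f\,dP>0\qquad\text{whenever }K(E)\ge K_*.
\end{align}
None of these objects depends on $\rho$.

\emph{Step 2: magnification.} Suppose that \eqref{eq:anyT} holds for some $T$ and $\varepsilon>0$, and let $S$ be the derivative of $\rho$ at $z_0$. For $t>0$, put
\begin{align*}
g_1(z)=z_0+tz,\qquad g_2(z)=\frac{z-\rho(z_0)}t,\qquad\rho_t=g_2\circ\rho\circ g_1,\qquad T_t(g)=g_2T(g_1g).
\end{align*}
By \eqref{eq:equiv}, the pair $(\rho_t,T_t)$ satisfies \eqref{eq:anyT} with the same $\varepsilon$, since composition with $g_1$ multiplies both sides by $t^{-2/p}$. As $t\to0$, we have $\rho_t\to S$ and $\rho_t^{-1}\to S^{-1}$ locally uniformly.

Let $U=\{(u,e^{i\theta}):|u|\le1\}$, with the measure $dg=du\,d\theta/2\pi$. For $P$ in the compact set $\Omega U^{-1}$, the functions $y_i\circ P$ are uniformly bounded, equicontinuous, and supported in a fixed disk. Hence $y_i\circ P\circ\rho_t^{-1}\to y_i\circ PS^{-1}$ uniformly on $\CC$ and uniformly in $P$. Apply \eqref{eq:anyT} for $(\rho_t,T_t)$ to the input $y_i\circ P\circ\rho_t^{-1}$, restrict to $U$, and use \eqref{eq:F} to replace this input by its limit. For one sufficiently small $t$, we obtain
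\begin{align*}
\int_U\big|F(y_i\circ Pg)-F(y_i\circ PS^{-1}T_t(g))\big|\,dg\le C\varepsilon\qquad\text{for all $i$ and all }P\in\Omega U^{-1},
\end{align*}
with $C$ independent of $\rho$, $z_0$ and $T$. Put $E_g=g^{-1}S^{-1}T_t(g)$. The functions $P\mapsto f(Pg)$ and $P\mapsto f(PgE_g)$ are nonnegative and have equal integrals, and the first vanishes outside $\Omega U^{-1}$. Therefore
\begin{align*}
\ell(E_g)=2\int_{\Omega U^{-1}}\big(f(Pg)-f(PS^{-1}T_t(g))\big)_+\,dP.
\end{align*}
By the definition of $f$ and Fubini's theorem,
\begin{align}
\label{eq:ell-small}
\int_U\ell(E_g)\,dg\le C\varepsilon.
\end{align}

\emph{Step 3: accumulating shear.} Let $K=K(S)$; we may assume $K>1$. Each $E_g$ has distortion $K$. For $g=(u,e^{i\theta})$, the major axis of the ellipse $E_g(\DD)$ is parallel to that of $S^{-1}(\DD)$ rotated by $-\theta$. Given any direction, this axis is within angle $\pi/6$ of it on one third of $U$. By \eqref{eq:ell-small}, some such $g$ has $\ell(E_g)\le C\varepsilon$.

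Given $P\in\mathrm{Aff}$, let $e$ be a unit vector that its linear part stretches most. Choose $E=E_g$ as above for the direction $e$, and let $\vartheta\le\pi/6$ be the angle between $e$ and the major axis of $E(\DD)$. For the linear parts, $K(P)=\|P\|^2/\det P$ and $\|PE\|\ge\|P\|\,|E^\top e|$. Hence
\begin{align*}
\frac{K(PE)}{K(P)}\ge\frac{|E^\top e|^2}{\det E}=K\cos^2\vartheta+K^{-1}\sin^2\vartheta\ge K^{\cos2\vartheta}\ge K^{1/2}.
\end{align*}
Starting from the identity, we thus construct $P_n$ with $K(P_n)\ge K^{n/2}$ and $\ell(P_n)\le Cn\varepsilon$. For $n=\lceil2\log K_*/\log K\rceil$, \eqref{eq:ell-large} gives $\varepsilon\ge c\min\{1,\log K\}$. Since $\min\{1,\log K\}\ge k(S)$, this proves the first assertion. The second follows from (Q1) by taking the essential supremum over $z_0$.
\end{proof}

\subsection{Proof of Parts (b) and (c)}

\begin{proof}[Proof of (b)]
Take one channel per layer, zero biases and the ReLU. Let the filters be small positive multiples of $\psi_1(z)$ for $l=1$ and of $\psi_1(z)\xi_1(\alpha')$ for $l>1$, where $\psi_1$ and $\xi_1$ are the positive ground states. Then \textbf{(A1)} and \textbf{(A2)} hold. On nonnegative inputs the network is linear:
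\begin{align*}
x^{(L)}[x](u,a)=\int x(u+az)\,G(z)\,dz,
\end{align*}
where $G\ge0$ is continuous and $G(0)>0$.

Let $\rho(z)=z|z|^{1/p-1}$, the classical extremal map for (Q4), which has $K(\rho)=p$. The set $\hat\rho(U)$ is compact in $\rst$ and $\rho(0)=0$. So there is $0<r<1$ such that, for all nonnegative $x$,
\begin{align*}
x^{(L)}[x](\hat\rho(u,a))\ge c\int_{\DD_r}x\qquad\text{when }|u|\le r,\ |a|=1.
\end{align*}
Let $x_N(z)=|z|^{-2}$ on $e^{-N}\le|z|\le1$, and $x_N=0$ elsewhere. For large $N$,
\begin{align*}
\int_{\DD_r}x_N=2\pi(N+\log r),\qquad\|x_N\circ\rho\|_p=(2\pi pN)^{1/p}.
\end{align*}
Thus $\|x^{(L)}[x_N]\circ\hat\rho\|_p\ge cN$, while $\|x^{(L)}[x_N\circ\rho]\|_p\le CN^{1/p}$ by Proposition~\ref{prop:features}(a). The ratio of the left side of \eqref{eq:main} to $\|x_N\circ\rho\|_p$ tends to infinity.
\end{proof}

\begin{proof}[Proof of (c)]
On the slice $\alpha=0$, the feature map $f=x^{(L)}[y]-x^{(L)}[0]$ is continuous, nonzero and compactly supported. The function $e(t)=\|f(\cdot-t,\cdot,\cdot)-f\|_{2,0}$ satisfies $e(nt)\le ne(t)$ for positive integers $n$, and it equals $\sqrt2\|f\|_{2,0}$ for all large $t$. Hence $e(t)\ge c\min\{1,t\}$. For $x=y(2^{-\alpha}\cdot)$ and $\tau\equiv t$, \eqref{eq:equiv} gives
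\[
\left\|x^{(L)}[D_\tau x]-x^{(L)}[x]\right\|_{2,\alpha}=2^\alpha e(2^{-\alpha}t),\qquad\|x\|_2=2^\alpha\|y\|_2.\qedhere
\]
\end{proof}

\end{document}
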